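# Dimension reduction with an exact guarantee in high-dimensional multi-class linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reducing the predictors before classification can greatly lower the error of linear discriminant analysis (LDA), but it can also raise it. We ask whether the gain can be kept with no loss anywhere. The setting is $K$ equally likely normal classes with a common unknown covariance matrix and $n$ observations per class. The dimension is proportional to, and smaller than, the within-class degrees of freedom. For $K\ge3$ and large $n$, we turn any list of up to $e^{\sqrt n}$ classifiers, such as the envelope classifiers of all dimensions, into one randomized classifier with two properties. First, its expected error is strictly below that of LDA whenever the class means are not all equal, with no remainder term. Second, when the Mahalanobis distances between classes are below a prescribed bound, its error exceeds the best on the list by at most a prescribed $\varepsilon$. Here the listed classifiers are trained with a small fraction of the data held out. The gain can be nearly the whole gap between guessing and zero error, and the construction preserves invariance. For $K=2$ no translation-invariant classifier can improve on LDA without a loss somewhere, even within the envelope model of dimension one.

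**Key Words:** Admissibility; Envelope Models; Linear Discriminant Analysis; Stein Effect; Sufficient Dimension Reduction.

## 1 Introduction

### 1.1 Reduction and classification accuracy

Zhang and Mai (2018) point out that sufficient dimension reduction followed by classification comes with no guarantee of better accuracy. They propose the envelope discriminant subspace (ENDS), building on the envelopes of Cook et al. (2010), and describe the resulting classifier as guaranteed to be no worse than its full-data counterpart. Their theory compares asymptotic variances when the number of predictors is fixed and the envelope dimension is correctly specified.

We take the guarantee literally and require the expected misclassification rate to be at most that of LDA at every parameter value. We also require the classifier to keep essentially all of the benefit of reduction. That benefit is largest when the dimension is comparable to the sample size, because LDA can then be far from the Bayes rule (Bickel and Levina, 2004; Dobriban and Wager, 2018).

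For balanced normal classes and large samples in this regime, the answer depends on the number of classes. With three or more, both requirements can be met, the second on any prescribed bounded range of Mahalanobis distances. With two, the first requirement alone forces a translation-invariant classifier to be LDA.

### 1.2 Review of exact guarantees

Ellison (1962), Das Gupta (1965) and Kiefer and Schwartz (1965) proved admissibility results for likelihood ratio classification rules, which coincide with LDA for equal sample sizes; see also Nishida (1993). These results treat the class of the new observation as a parameter, so a competitor must be no worse in each class-conditional error. We use the overall error, which permits trades between classes. Our negative result for two classes is an application of the Kiefer–Schwartz prior.

Selection on held-out data (Devroye et al., 1996) protects a default classifier only up to a positive remainder. Bousquet et al. (2022) obtain exactly monotone learning curves by adding label noise to their own rule, which creates slack to pay for selection mistakes. We also pay for such mistakes, but our benchmark cannot be weakened. Bleakley and Ramdas (2026) prove exact finite-sample guarantees against the benchmark of guessing.

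Our slack comes from a Stein effect (Stein, 1956; James and Stein, 1961). As in the paradox of Brown (1990), the effect is hidden in a problem that looks one-dimensional, here the placement of the boundary between two classes. The centroid of a third class supplies the shrinkage target. Inadmissibility of LDA alone would not suffice for our purpose. We need an improvement that is nonnegative everywhere and exceeds the exponentially small cost of selection, although the dimension grows in proportion to $n$. Constructing it is the main work of the paper.

Section 2 defines the guarantee, and Section 3 states the results. Section 4 gives the construction, and Section 5 discusses its scope. The technical proofs are in the Appendix.

## 2 Definition of a safe classifier

We observe $n$ independent vectors from each of the distributions
$$N_p(\mu_k,\Sigma),\qquad k=1,\dots,K, \tag{2.1}$$
where $\theta=(\mu_1,\dots,\mu_K,\Sigma)$ is unknown and $\Sigma>0$. A new observation $X$ comes from a uniformly chosen class. For a classifier $\phi$, possibly randomized, $R_\theta(\phi)$ is its probability of error, averaged over the training data.

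Write $|x|$ for the Euclidean norm and $|x|_A^2=x^TA^{-1}x$. Let $\bar X_k$ be the class centroids, and let $W$ be the within-class sum of squares matrix, which has $\nu=K(n-1)$ degrees of freedom. The LDA rule is
$$\phi_0=\arg\min_k D_k,\qquad D_k=|X-\bar X_k|_W^2 .$$
Our positive results assume that, for a fixed $\gamma\in(0,1/2)$,
$$\gamma\le p/\nu\le 1-\gamma. \tag{2.2}$$

**Definition 1.** *A classifier $\phi$ is safe if $R_\theta(\phi)\le R_\theta(\phi_0)$ for every $\theta$.*

Put $\Delta=\max_{j,k}|\mu_j-\mu_k|_\Sigma$. Let $\Delta_*=\Delta$ if $K\ge3$, and $\Delta_*=\max(\Delta,|\mu_1|_\Sigma,|\mu_2|_\Sigma)$ if $K=2$. A classifier is invariant under a map if its output distribution is unchanged when the map is applied to all observations, including $X$.

Under (2.1), the ENDS is the smallest reducing subspace of $\Sigma$ that contains the mean differences. If it has dimension $u$, then for an orthogonal matrix $(\Gamma,\Gamma_0)$ with $\Gamma\in\mathbb R^{p\times u}$,
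$$\mu_j-\mu_k\in\mathrm{span}(\Gamma),\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T. \tag{2.3}$$
Definition 1 does not assume (2.3) for any $u<p$.

## 3 Safe reduction for linear discriminant analysis

### 3.1 Three or more classes

**Theorem 1.** *Fix $K\ge3$, $\gamma$, $M>0$ and $\varepsilon>0$. There are $\eta\in(0,\varepsilon)$ and $n_0$ such that the following holds under (2.1) and (2.2) for $n\ge n_0$. Let $\Psi$ be any nonempty set of at most $e^{\sqrt n}$ classifiers, each trained on $n-\lceil\eta n\rceil$ observations per class. Then there is a randomized classifier $\phi_\Psi$ such that:*

1. *$\phi_\Psi$ is safe, and $R_\theta(\phi_\Psi)<R_\theta(\phi_0)$ whenever $\Delta>0$;*
2. *$R_\theta(\phi_\Psi)\le\min_{\psi\in\Psi}R_\theta(\psi)+\varepsilon$ whenever $\Delta\le M$;*
3. *$\phi_\Psi$ is invariant under every nonsingular affine map under which all members of $\Psi$ are invariant.*

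The first statement is exact, and it covers arbitrarily small or large separations and all covariance matrices. The list $\Psi$ may contain the ENDS classifiers for all $u$, together with other reduce-and-classify or regularized rules. The envelope dimension therefore need not be known.

### 3.2 Two classes

**Theorem 2.** *Let $K=2$ in (2.1).*

1. *Let $p\le 2n-2$. If a translation-invariant classifier is no worse than LDA at every $\theta$ whose ENDS has dimension one, then it equals LDA almost everywhere.*
2. *Statements 1 and 2 of Theorem 1 hold, under (2.2) and for large $n$, if the condition $\Delta\le M$ is replaced by $\Delta_*\le M$.*

Translation invariance is thus the obstruction. With two classes a shrinkage target must be supplied from outside, and the second statement uses the origin. The first statement implies that two-class ENDS-LDA with any fixed $1\le u<p$ is strictly worse than LDA somewhere in the envelope model of dimension one (Appendix C).

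### 3.3 Illustration of the gain

**Proposition 1.** *Fix $K\ge3$ and $u$, and let $p/\nu\to\omega\in(0,1)$. There are safe classifiers $\phi_n$, invariant under rotations and translations, with the following property. Along every sequence of envelope models (2.3) with $\Delta$ bounded and $\|\Omega_0\|\,\|\Omega^{-1}\|\to0$, the excess of $R_\theta(\phi_n)$ over the Bayes error tends to zero, whereas*
$$R_\theta(\phi_0)\ge 1-1/K-\sqrt{1-\omega}\,\Delta-o(1).$$

For example, take $u=1$ and equally spaced means, far enough apart that the Bayes error is below $\varepsilon$. Then take $\omega$ close to one. For large $n$, the safe classifier has error below $\varepsilon$ and LDA has error above $1-1/K-\varepsilon$.

## 4 Construction of the classifier

The classifier is a mixture of two rules. A validation rule collects the gain, and a reserve rule pays for its mistakes. Throughout this section $K\ge2$, and (2.1) and (2.2) hold.

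### 4.1 The validation rule

Hold out $m=\lceil\eta n\rceil$ observations per class and call the remaining sample $F$. Enlarge $\Psi$ to include the $K!$ versions of each member obtained by permuting the labels, applying the member and undoing the permutation. Fit these classifiers on $F$, and let $\phi_F$ be LDA fitted on $F$. Write $\widehat{\mathrm{err}}$ for the error on the held-out data. Let $\hat\psi$ minimize it over the enlarged list, with ties broken uniformly.

Let $\hat\Delta_*$ be $\Delta_*$ computed from the centroids of $F$ and $S_F=W_F/\nu$. The rule $\phi_{\rm val}$ *switches* to $\hat\psi$ if
$$\hat\Delta_*\le M'\quad\text{and}\quad \widehat{\mathrm{err}}(\hat\psi)\le\widehat{\mathrm{err}}(\phi_F)-4\varepsilon .$$
Otherwise it uses the full-sample rule $\phi_0$.

**Proposition 2.** *Given $K,\gamma,M$ and $\varepsilon\in(0,1)$, there are $M'$, $\eta\in(0,\varepsilon)$ and $\alpha>0$ such that, for large $n$ and every $\Psi$ as in Theorem 1,*
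$$R_\theta(\phi_{\rm val})-R_\theta(\phi_0)\le\Delta^2e^{-2\alpha n(1+\Delta_*^2)}\quad\text{for all }\theta, \tag{4.1}$$
*and $R_\theta(\phi_{\rm val})\le\min_{\psi\in\Psi} R_\theta(\psi)+8\varepsilon$ whenever $\Delta_*\le M$.*

### 4.2 The reserve rule

**Proposition 3.** *For every $\alpha>0$ and all $n\ge n_0(K,\gamma,\alpha)$, there is a randomized classifier $\phi_{\rm res}$ with*
$$R_\theta(\phi_0)-R_\theta(\phi_{\rm res})\ge\Delta^2e^{-\alpha n(1+\Delta_*^2)}\quad\text{for all }\theta. \tag{4.2}$$
*It is invariant under nonsingular linear maps, and also under translations if $K\ge3$.*

The essential feature is that $\alpha$ can be arbitrarily small. The idea of the proof is as follows. LDA decides between classes 1 and 2 by comparing the lengths of two vectors $s_1$ and $s_2$. By reversing matched pairs of decisions near the boundary, we can move the probability of choosing class 1 from one value of $s_1$ to a nearby, slightly shorter one. This leaves the accuracy in every other class unchanged. Many small moves carry $s_1$ around a sphere at a polynomial cost in efficiency. We weight these moves by a James–Stein field centered at the other centroids. The leading effects in classes 1 and 2 then cancel exactly, and what remains is positive.

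### 4.3 Combining the two rules

*Proof of Theorem 1 and of Theorem 2(2).* We may assume $\varepsilon<1$. Take $\alpha$ from Proposition 2. Use $\phi_{\rm res}$ with probability $\varepsilon$ and $\phi_{\rm val}$ otherwise. By (4.1) and (4.2), the improvement over LDA is at least
$$\Delta^2e^{-\alpha n(1+\Delta_*^2)}\,(\varepsilon-e^{-\alpha n}),$$
which gives statement 1 for large $n$. Statement 2 holds with $9\varepsilon$, and we rescale $\varepsilon$. For $K\ge3$, the statistic $\hat\Delta_*$ and the rules $\phi_0,\phi_F,\phi_{\rm res}$ are affine invariant, which gives statement 3. ∎

## 5 Discussion

Holding out data already makes the possible loss exponentially small. Theorem 2 shows that this last loss can be impossible to remove. Theorem 1 shows that a third class removes it, however large the gains being protected. In particular, high-dimensional multi-class LDA is dominated by rules whose advantage is of constant order on envelope models.

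The results concern normal classes with a common covariance matrix, equal sample sizes and equal class probabilities. We have not treated quadratic discriminant analysis as the benchmark. The reserve rule is specified through integrals, and we make no claim about its computational cost or about the numerical size of $n_0$.

## Appendix

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n,p,\theta$ or $\Psi$. We use three standard facts.

* The singular values of a $k\times l$ standard normal matrix, $k\ge l$, lie in $\sqrt k\pm(\sqrt l+t)$ except with probability at most $2e^{-t^2/2}$ (Davidson and Szarek, 2001).
* The probability of a centered ball under a centered normal law does not increase if the law is shifted or its covariance is enlarged (Anderson, 1955).
* Let $W\sim W_p(\nu,\Sigma)$ and $\xi,\xi'\sim N(0,\Sigma)$ be independent, and put $T=W+\xi\xi^T+\xi'\xi'^T$. Then $(x,x')=T^{-1/2}(\xi,\xi')$ is independent of $T$. Its density is proportional to $\det(I-xx^T-x'x'^T)^{(\nu-p-1)/2}$ where this matrix is positive definite. This follows by changing variables in the Wishart density.

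### A Proof of Proposition 2

Take $\eta\le\gamma/4$. In Steps 1 and 2 we may assume $\Sigma=I$, by invariance. With $S=W/\nu$, the eigenvalues of $S$ and $S_F$ lie in $[1/C,C]$ except with probability $e^{-cn}$. The constants $C$ in these two steps do not depend on $\eta$.

*Step 1: the event $G=\{\hat\Delta_*\le M'\}$.* The centroid errors have norm at most $C$ except with probability $e^{-cn}$. We can therefore fix $M'\ge1$, independently of $\eta$, so that $P(G^c)\le e^{-cn}$ when $\Delta_*\le M$.

If $\Delta_*\ge4M'$, project onto the unit direction $x$ of a vector attaining $\Delta_*$. The event $G$ requires either a projected error of at least $\Delta_*/2$ in estimating that vector, or $x^TS_Fx\ge\Delta_*^2/(4M'^2)\ge4$. Normal and chi-squared tail bounds give
$$P(G)\le e^{-cn(1+\Delta_*^2)}\qquad(\Delta_*\ge4M'). \tag{A.1}$$

*Step 2: stability.* Suppose $\Delta_*\le4M'$, and translate so that $\mu_1=0$. Write $W=W_F+Z^TZ$, where $Z$ is a $Km\times p$ standard normal matrix independent of $W_F$ and of the full-sample centroids. Except with probability $e^{-cn}$, where $c$ may depend on $\eta$, we have for all $j\ne k$
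$$|\bar X_k|\le C,\quad |\bar X_j-\bar X_k|\ge1/C,\quad |\bar X_k-\bar X_k^F|\le C\sqrt\eta,$$
$$\|Z\|\le C\sqrt n,\qquad |ZS_F^{-1}\bar X_k|\le C\sqrt m .$$
The lower bound uses $p\ge\gamma\nu$. Since $S_F^{-1}-S^{-1}=S^{-1}Z^TZS_F^{-1}/\nu$, it follows that $|S^{-1}\bar X_k-S_F^{-1}\bar X_k^F|\le C\sqrt\eta$.

Condition on such training data and on the class of $X$. Each score $(X-\bar X_k/2)^TS^{-1}\bar X_k$ differs from its version on $F$ by at most $C\eta$ in mean square. The difference between two scores is normal with standard deviation at least $1/C$. Hence $\phi_0$ and $\phi_F$ disagree with probability at most $C\eta^{1/4}$. Fix $\eta<\varepsilon$ so that this is at most $\varepsilon$.

*Step 3: validation.* Let $\mathrm{err}$ denote the error conditional on the training data. Let $B_1$ be the event that $|\widehat{\mathrm{err}}-\mathrm{err}|>\varepsilon$ for $\phi_F$ or for some member of the enlarged list. Hoeffding's inequality and a union bound give $P(B_1)\le e^{-cn}$ for every $\theta$. Let $B=B_1\cup\{|\mathrm{err}(\phi_0)-\mathrm{err}(\phi_F)|>\varepsilon\}$. Step 2 and (A.1) give
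$$P(G\cap B)\le e^{-cn(1+\Delta_*^2)}\quad\text{for all }\theta. \tag{A.2}$$

On $G\setminus B$, the chosen rule has conditional error at most $\min_\psi\mathrm{err}(\psi)+7\varepsilon$. This proves the second assertion. Outside $B$ a switch lowers the conditional error, so (A.2) proves (4.1) for $\Delta>\varepsilon$ and small enough $\alpha$.

*Step 4: nearly equal means.* Suppose $\Delta\le\varepsilon$. Let $\bar\mu$ be the average of the means. Let $f(t)$, $0\le t\le1$, be the left side of (4.1) at the means $\bar\mu+t(\mu_k-\bar\mu)$.

All classifiers have the same risk at equal means, so $f(0)=0$. The risk difference is a smooth symmetric function of the $K$ means, so $f'(0)=0$. Differentiating the normal density twice and applying the Cauchy–Schwarz inequality gives
$$|f''(t)|\le\sqrt2\,(Kn+1)\Delta^2\,P_t(\text{switch})^{1/2}.$$
Every fitted classifier here has error within $\varepsilon/2$ of $1-1/K$, by the total variation bound between the classes. A switch therefore implies $G\cap B_1$. Along the path, $\Delta_*$ decreases by at most one. Thus (A.2) and Taylor's theorem give (4.1), after decreasing $\alpha$. ∎

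### B Proof of Proposition 3

Fix $\kappa\in[3/4,1)$, to be chosen at the end. Constants may depend on $K,\gamma$ and $\kappa$. We construct a rule $\phi_{12}$ for the ordered pair of classes $(1,2)$. The reserve rule applies this construction to a uniformly random ordered pair.

#### B.1 Coordinates

Put
$$N=2n+1,\quad \rho=\frac n{n+1},\quad \rho'=\sqrt{1-\rho^2},\quad \sigma^2=N-\frac1N,\quad q=\frac{\nu-p}2 .$$
Define
$$g=\frac{n\bar X_1+n\bar X_2+X}{\sqrt N},\qquad \tilde s_1=\frac\sigma2\Big(\frac{n\bar X_1+X}{n+1}-\bar X_2\Big),$$
and define $\tilde s_2$ by exchanging the classes. By the analysis of variance identity, the matrix
$$T=W+\rho(X-\bar X_k)(X-\bar X_k)^T+\tilde s_k\tilde s_k^T$$
is the same for $k=1,2$. Let $s_k=T^{-1/2}\tilde s_k$. Since $(1-|s_k|^2)\det T=(1+\rho D_k)\det W$,
$$D_1<D_2\iff|s_1|>|s_2|. \tag{B.1}$$

The index $j$ ranges over $3,\dots,K$. If $K=2$, it takes the single value $3$, and we set $\bar X_3=\mu_3=0$. Let $z_j=T^{-1/2}(g-\sqrt N\bar X_j)$ and $\mathcal Z=(T,g,(\bar X_j)_j)$.

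Put $\mu_0=(\mu_1+\mu_2)/2$, $d=(\mu_1-\mu_2)/2$ and $\delta=|d|_\Sigma$. Let $P_0$ be the law obtained by giving $X$ and the observations in classes 1 and 2 the mean $\mu_0$. Under $P_0$, the pair $(s_1,s_2)$ is independent of $\mathcal Z$. The vector $s_1$ has density $\pi(s)\propto(1-|s|^2)^q$ on the unit ball, and
$$s_2=-\rho s_1+\rho'b,\qquad b=\sqrt\rho\,T^{-1/2}(X-\bar X_1)=(I-s_1s_1^T)^{1/2}v. \tag{B.2}$$
Here $v$ is independent of $s_1$, with density proportional to $(1-|v|^2)^{q-1/2}$. Write $\pi(s_2\mid s_1)$ for the resulting conditional density.

Let $\tau=\kappa\sigma T^{1/2}\Sigma^{-1}d$ and $\zeta=d^T\Sigma^{-1}(g-\sqrt N\mu_0)/\sqrt N$. When $X$ belongs to class 1 or class 2, the likelihood ratio against $P_0$ is, respectively,
$$e^{\tau^Ts_1/\kappa+\zeta-N\delta^2/2},\qquad e^{-\tau^Ts_2/\kappa-\zeta-N\delta^2/2}. \tag{B.3}$$

#### B.2 Weighted paths and the rule

Let $(e,f)$ be independent of the data, with the $P_0$-law of $(s_1,b)$. Put
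$$s=(e+f)/\sqrt2,\quad r=|s|,\quad V=I-ee^T,\quad y_j=\kappa\sigma\sqrt{N/2}\,z_j .$$
The pair $(s,(e-f)/\sqrt2)$ has the same law as $(e,f)$. Define
$$A_j=\frac{f^TV^{-1}(e-y_j)}{1+|e-y_j|_V^2},\qquad A=\frac1{3K}\sum_jA_j,\qquad a=\frac1K\sum_j\frac1{1+|y_j|}.$$
Since $|f|_V\le1$, $|e|\le1$ and $V\le I$, we have $|A_j|\le(1+|e-y_j|^2)^{-1/2}\le3/(1+|y_j|)$. Hence $|A|\le a\le1$.

Let $O=\exp(B)$ be an independent Haar rotation, with $B$ its principal skew-symmetric logarithm. Put
$$r_0=4^{-1/\gamma},\quad w(r)=\min(1,r/r_0)^p,\quad \chi(r)=n^{-3}\min\{1,a/w(r)\},\quad L=n^4,$$
and define the path
$$t_i=\kappa\{1-(i/L)\chi(r)(1-r^2)\}\exp(iB/L)\,s,\qquad i=0,\dots,L.$$
Its steps have length at most $n^{-3}$, and its radii decrease and lie in $[r/2,\kappa r]$.

Call class $j$ *near* if $K\ge3$ and $|z_j|<n$. Call the path *degenerate* if, for some $i$ and $j$, the vector $z_j$ is within $(\gamma/18)^{1/2}$ of the span of $t_i$ and the other $z_l$. The path is *usable* if $w(r)\ge a$ and, in addition, either no class is near or the path is not degenerate. Denote this event by $U$.

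**Lemma 1.** *For a usable path and each $i<L$, there is a set $\mathcal G_i$ with the following properties.*

1. *For $s_2\in\mathcal G_i$, LDA chooses class 1 when $s_1=t_i$, and class 2 when $s_1=t_{i+1}$.*
2. *$\pi(s_2\mid t_i)\le2\pi(s_2\mid t_{i+1})$ on $\mathcal G_i$.*
3. *$\pi(\mathcal G_i\mid t_i)\ge n^{-C}a(1-r^2)$.*

*Proof.* Parameterize $s_2$ by $v$ through (B.2) with $s_1=t_i$. Split $v$ into its coordinate $v_1$ along $t_i$ and its orthogonal part $v_\perp$. For a constant $C_1$ chosen below, let $\mathcal G_i$ be given by
$$|v_\perp|\le\min(1,4|t_i|/r_0)\sqrt{1-2\gamma/3},\qquad v_\perp^Tz_j\ge C_1/\sqrt n\ \text{ for all near }j, \tag{B.4}$$
and
$$v_1=\frac{\rho|t_i|-\sqrt{x^2-\rho'^2|v_\perp|^2}}{\rho'\sqrt{1-|t_i|^2}}\quad\text{for some }x\in(|t_{i+1}|,|t_i|).$$
Then $|s_2|=x$. Since $\rho'^2\sim2/n$ and $x=|t_i|\{1-O(1/n)\}$, we have $|v_1|\le C/\sqrt n$. The permitted values of $v_1$ form an interval of length at least $|t_i|-|t_{i+1}|$.

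Replacing $t_i$ by $t_{i+1}$ with $s_2$ fixed changes $v$ by $O(n^{-5/2})$. In both cases $|v|^2\le1-\gamma/2$. Property 2 follows from the density of $v$.

For property 1, note that after multiplication by $T^{-1/2}$,
$$W=I-s_1s_1^T-bb^T,\qquad \sqrt N(\bar X_1-\bar X_j)=z_j+\sqrt\rho\,s_1-\rho'b/\sqrt\rho .$$
Also $W^{-1}b=(I-s_1s_1^T)^{-1/2}v/(1-|v|^2)$ and $W\le I$. Therefore
$$N(D_j-D_1)\ge\frac{2\sqrt{N/\rho}}{1-|v|^2}\,J_j+(|z_j|-2)_+^2,$$
where
$$J_j=v^T(I-s_1s_1^T)^{-1/2}(z_j+\sqrt\rho\,s_1)-\rho'|v|^2/\sqrt\rho .$$
At both $t_i$ and $t_{i+1}$ we have $J_j\ge v_\perp^Tz_j-C(1+|z_j|)/\sqrt n$, with $v_\perp$ as in (B.4) and $C$ independent of $C_1$.

If $|z_j|\ge n$, the quadratic term makes $D_j>D_1$. For near $j$, it does so once $|z_j|$ exceeds a constant $C_2$ independent of $C_1$. For $|z_j|\le C_2$, choosing $C_1>C(1+C_2)$ gives $J_j>0$. Thus no other class can win, and (B.1) gives property 1.

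For property 3, the conditional density of $v_1$ given $v_\perp$ is at least $1/2$ at zero, and hence at least $c$ on the permitted interval. That interval has length at least $\kappa ra(1-r^2)/\{n^7w(r)\}$. It remains to show that (B.4) has probability at least $n^{-C}w(r)/r$.

Suppose no class is near. The density of $v_\perp$ is radially decreasing, and $|v|^2$ concentrates at $p/(\nu+1)$. By scaling, (B.4) has probability at least $\frac12\min(1,r/r_0)^{p-1}\ge r_0w(r)/(2r)$.

Suppose some class is near. Then $w(r)\ge a\ge n^{-3}$, so $r\ge r_0/2$ and the minimum in (B.4) equals one. Let $\mathcal L$ be the span of the projections of the $z_j$ onto $t_i^\perp$. By nondegeneracy, the dual basis of these projections has bounded norms. There is therefore $v_0\in\mathcal L$ with $|v_0|\le C/\sqrt n$ and $v_0^Tz_j=2C_1/\sqrt n$ for all $j$.

The projection of $v$ onto $\mathcal L$ has density proportional to $(1-|x|^2)^{(\nu+1-K)/2}$. It falls within $n^{-2}$ of $v_0$ with probability at least $n^{-C}$, and then the second part of (B.4) holds. Given such a projection, the first part holds with probability at least $1/2$, by concentration of the beta distribution. ∎

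Given a usable path, draw $t_i'$ from $\pi(\cdot\mid t_i)$ conditioned on $\mathcal G_i$. For $\beta>0$, define two measures on pairs $(s_1,s_2)$:
$$\Lambda^-(\cdot)=\beta E\Big[(a+A)1_U\sum_{i<L}1\{(t_i,t_i')\in\cdot\}\,\Big|\,\mathcal Z\Big],$$
and $\Lambda^+$ in the same way with $(t_{i+1},t_i')$ in place of $(t_i,t_i')$.

Given $\mathcal Z$ and $B$, the map $s\mapsto t_i$ is injective with Jacobian at least $\kappa^p/2$, because $\chi\le n^{-3}$ and $|r\chi'|\le pn^{-3}$. Moreover,
$$\frac{\pi(s)}{\pi(t_i)}\le\Big(\frac{1-r^2}{1-\kappa^2r^2}\Big)^q\le\frac{1-r^2}{1-\kappa^2}.$$
Combining this with Lemma 1 and $0\le a+A\le2a$, both measures have density at most $\beta\kappa^{-p}n^{C_3}$ relative to $\pi(s_1)\pi(s_2\mid s_1)$, for a constant $C_3$. Take $\beta=\kappa^pn^{-C_3}$.

The rule $\phi_{12}$ follows LDA with two exceptions. It changes decision 1 to 2 with probability equal to the relative density of $\Lambda^-$, and decision 2 to 1 with probability equal to that of $\Lambda^+$. The construction uses only $(s_1,s_2,(z_j)_j)$ and commutes with orthogonal maps. It therefore has the invariance asserted in Proposition 3.

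The two measures have the same $s_2$-marginal, so by (B.3) the accuracy in class 2 is unchanged. So is the accuracy in every class $j\ge3$. In class 1 the changes telescope along the path. Exchanging classes 1 and 2 negates $\tau$ and $\zeta$. With $s'=t_L/\kappa$, we obtain
$$R_\theta(\phi_0)-\frac{R_\theta(\phi_{12})+R_\theta(\phi_{21})}2=\frac\beta Ke^{-N\delta^2/2}E_0[(a+A)1_U\mathcal D], \tag{B.5}$$
where $\mathcal D=\cosh(\tau^Ts'+\zeta)-\cosh(\tau^Ts+\zeta)$.

#### B.3 Cancellation and positivity

Let $h(x)$ be the average of $\cosh(\tau^Ts)$ over the sphere $|s|^2=x$. It is a power series $\sum_lh_lx^l$ with nonnegative coefficients, $h_0=1$ and $h_1=|\tau|^2/(2p)$. Put
$$\bar h=E\{h(r^2)\mid\mathcal Z\},\qquad H=E\{r^2(1-r^2)h'(r^2)\mid\mathcal Z\}.$$

**Lemma 2.** *We have $E_0[A\cosh(\tau^Ts+\zeta)]=0$ and*
$$E\{Ah(r^2)\mid\mathcal Z\}\ge\frac{a^2H}{6p(\nu+1)}.$$

*Proof.* Under $P_0$, the vectors $\tilde e=T^{1/2}e$ and $\tilde f=T^{1/2}f$ are $N(0,\Sigma)$. They, the matrix $W'=T-\tilde e\tilde e^T-\tilde f\tilde f^T$, the vector $g$ and the $\bar X_j$ are mutually independent. The variable $A_j$ is a function of $W'$, $\tilde f$ and
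$$\tilde e-\kappa\sigma\sqrt{N/2}\,(g-\sqrt N\bar X_j), \tag{B.6}$$
and it is odd in $\tilde f$.

Tilting by $e^{\pm(\tau^Ts+\zeta)}$ shifts $\tilde e$ and $\tilde f$ by $\pm\kappa\sigma d/\sqrt2$, and shifts $g$ by $\pm d/\sqrt N$. The shifts cancel in (B.6). The two tilts have the same normalizing constant and give opposite expectations of $A_j$. This proves the first assertion.

For the second, consider the odd function $\ell(z)=\int_0^\infty e^{-x^2/2}\sin(xz)\,dx$. It satisfies $\ell'=1-z\ell$, so for $z>0$,
$$\ell(z)=\int_0^ze^{-(z^2-x^2)/2}dx\ge\frac{1-e^{-z^2}}z\ge\frac z{1+z^2}.$$
Consequently, for $z,\lambda>0$,
$$\frac1{2\lambda}\int_{z-\lambda}^{z+\lambda}\ell=\frac1{2\lambda}\int_{|z-\lambda|}^{z+\lambda}\ell\ge\frac z{1+(z+\lambda)^2}. \tag{B.7}$$
For $\xi\sim N(0,V^{-1})$, the normal characteristic function gives
$$E\{\xi\,\ell(\xi^Tx)\}=\frac{V^{-1}x}{1+|x|_V^2}. \tag{B.8}$$

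Fix $|e|$ and put $k=(1-|e|^2)^{-1}$. Averaging over the direction of $e$ is equivalent to placing $e$ on the first axis and taking $y$ uniform on the sphere of radius $|y_j|$. Since $p\ge3$, Archimedes' theorem shows that $\xi^Ty$, given $\xi$, is a mixture of uniform laws on intervals $[-\lambda,\lambda]$ with $\lambda\le|\xi||y_j|$. By (B.7) and (B.8),
$$I(|e|):=E_y\frac{k(|e|-y_1)}{1+|e-y|_V^2}\ge\frac{|e|}{(1+|y_j|)^2}\,E\frac{\xi_1^2}{1+|\xi|^2}\ge\frac{|e|}{2p(1+|y_j|)^2}.$$
The last step holds because the expectation increases with $k$, and at $k=1$ it is at least $1/(2p)$ by Jensen's inequality and $E|\xi|^{-2}\le1$.

Let $f_1=e^Tf/|e|$. Given $|e|$, $f_1$ and $|f|$, the mean of $A_j$ is $f_1I(|e|)$, and $r$ is determined. Reflecting $f_1$ shows that $E\{f_1h(r^2)\mid|e|,\mathcal Z\}\ge0$, because $h$ is increasing. Hence
$$E\{A_jh(r^2)\mid\mathcal Z\}\ge\frac{E\{e^Tf\,h(r^2)\mid\mathcal Z\}}{2p(1+|y_j|)^2}.$$

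By (B.2), the conditional mean of $|e-f|^2/2$ given $s$ is $(p-r^2)/(\nu+1)$. Therefore
$$E(e^Tf\mid s)=\frac{(\nu+2)r^2-p}{2(\nu+1)}.$$
Since $r^2\sim\mathrm{Beta}(p/2,q+1)$, integration by parts gives $E\{e^Tf\,h(r^2)\mid\mathcal Z\}=H/(\nu+1)$. Summing over $j$ and using $a^2\le K^{-1}\sum_j(1+|y_j|)^{-2}$ completes the proof. ∎

Averaging over $O$ and using the first part of Lemma 2 gives
$$E_0[(a+A)\mathcal D]=E_0\big[\cosh\zeta\,\{Ah(r^2)-(a+A)(h(r^2)-h(|s'|^2))\}\big]. \tag{B.9}$$
We now bound the second term. The density of $r$ is at most $2^\nu r^{p-1}$, as one sees by restricting the beta integral to $[1/4,3/4]$. Also $r_0^p\le4^{-\nu}$. Thus
$$P_0\{w(r)<a\mid\mathcal Z\}\le2^{-\nu}a,\qquad E\{r^2w(r)^{-1}1_{r<r_0}\}\le2^{-\nu}. \tag{B.10}$$
Since $h'$ is increasing and $r^2$ concentrates at $p/(\nu+2)$, we have $H\ge c\,h'(r_0^2)$. Convexity of $h$ and (B.10) now give
$$E\{h(r^2)-h(|s'|^2)\mid\mathcal Z\}\le2n^{-3}a\,E\Big\{\frac{r^2(1-r^2)h'(r^2)}{w(r)}\,\Big|\,\mathcal Z\Big\}\le4n^{-3}aH.$$
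The conditional mean of the braces in (B.9) is therefore at least $cn^{-2}a^2H$.

The beta moments give
$$H=\sum_{l\ge1}h_lE(r^{2l})\frac{l(q+1)}{l+1+\nu/2}\ge c(\bar h-1).$$
Also $\bar h-1\ge|\tau|^2/\{2(\nu+2)\}$. Hence $H\ge cn^{-1}\bar h\min(1,|\tau|^2)$.

Define a probability measure $Q$ by
$$\frac{dQ}{dP_0}=\frac{\{\cosh(\tau^Ts)+\cosh(\tau^TOs)\}\cosh\zeta}{2\mathcal N},\qquad \mathcal N=e^{(\kappa^2\sigma^2+1/N)\delta^2/2}.$$
We have shown that
$$E_0[(a+A)\mathcal D]\ge n^{-C}\mathcal N\,E_Q[a^2\min(1,|\tau|^2)]. \tag{B.11}$$

#### B.4 The unusable paths

The mean value theorem and the inequality $\cosh(x+y)\le2\cosh x\cosh y$ give
$$\big|E_0[(a+A)1_{U^c}\mathcal D]\big|\le16\,\mathcal N\,E_Q\big[a1_{U^c}\min\{1,|\tau|(|\tau|+|\zeta|)\}\big]. \tag{B.12}$$
We show that this is negligible relative to (B.11), uniformly in $\theta$. By invariance take $\Sigma=I$.

Under $Q$, the tuple $(T,e,f,O)$, the vector $g$ and the $\bar X_j$ remain independent. We may write
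$$T=T_0+(\kappa\sigma d+\xi)(\kappa\sigma d+\xi)^T,\quad g=\sqrt N\mu_0\pm\frac d{\sqrt N}+\xi_0,\quad \sqrt N\bar X_j=\sqrt N\mu_j+\xi_j .$$
Here $T_0\sim W_p(\nu+1,I)$, and $\xi,\xi_0$ are standard normal. Also $\xi_j\sim N(0,NI/n)$, except that $\xi_3=0$ if $K=2$. For a sufficiently large fixed exponent $C_4$, put
$$\Xi=\Big(n+\|T_0\|+\|T_0^{-1}\|+|\xi|^2+|\xi_0|^2+\sum_j|\xi_j|^2\Big)^{C_4}.$$
The diagonal entries of $T_0^{-1}$ are reciprocals of $\chi^2_{\nu-p+2}$ variables, so $E_Q\Xi^6\le n^C$.

With $G=I+dd^T$, the representation of $T$ and $\kappa\sigma\ge1$ give
$$\{2+(1+2|\xi|^2)\|T_0^{-1}\|\}^{-1}G\le T\le(\|T_0\|+2|\xi|^2+2\sigma^2)G.$$
Define the nonrandom numbers $\bar a=\sum_j(1+|\mu_0-\mu_j|_G)^{-1}$ and $\bar\delta=\min(1,\delta^2)$. Using $|d|_G\le1$ and $|\tau|^2=\kappa^2\sigma^2d^TTd$, we obtain
$$\bar a/\Xi\le a\le\Xi\bar a,\qquad \min(1,|\tau|^2)\ge\bar\delta/\Xi,\qquad \min\{1,|\tau|(|\tau|+|\zeta|)\}\le\Xi\bar\delta .$$
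By Jensen's inequality, the right side of (B.11) is at least
$$n^{-C}\mathcal N\bar a^2\bar\delta. \tag{B.13}$$

A path can be unusable for two reasons.

*The radius is too small.* Given $\mathcal Z$, the measure $Q$ tilts the law of $r$ by the increasing function $h(r^2)$. Thus (B.10) gives $Q\{w(r)<a\mid\mathcal Z\}\le2^{-\nu}a$. This event contributes at most $2^{-\nu}n^C\mathcal N\bar a^2\bar\delta$ to (B.12).

*Some class is near and the path is degenerate.* Except with $Q$-probability $e^{-cn}$, the second largest eigenvalue of $T$ is at most $9\nu$. The direction of $t_i$ does not depend on $\bar X_j$. Condition on $(T,e,f,O,g)$ and on the other centroids $\bar X_l$, $l\ge3$, $l\neq j$.

Consider the subspace orthogonal to $t_i$, to the other $z_l$ and to the top eigenvector of $T$. It has dimension at least $p-K$, and the projection of $z_j$ onto it is normal with covariance at least $I/(9\nu)$. By Anderson's inequality, its squared length is at most $\gamma/18$ with probability at most $P(\chi^2_{p-K}\le\gamma\nu/2)\le e^{-cn}$. A union bound over $i$ and $j$ shows that degeneracy has probability at most $e^{-cn}$.

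When a class is near, $a\le n^3a^2$. By the Cauchy–Schwarz inequality, the contribution of this event to (B.12) is at most $e^{-cn}n^C\mathcal N\bar a^2\bar\delta$.

For large $n$, the two contributions together are at most half of (B.13). Since $\bar a\ge(1+\Delta_*)^{-1}$, equation (B.5) yields, for every $\theta$,
$$R_\theta(\phi_0)-\frac{R_\theta(\phi_{12})+R_\theta(\phi_{21})}2\ge n^{-C}\kappa^pe^{-(1-\kappa^2)N\delta^2/2}\,\frac{\min(1,\delta^2)}{(1+\Delta_*)^2}.$$

Every pair of classes thus contributes a nonnegative improvement, and the farthest pair has $\delta=\Delta/2$. Choose $\kappa$ so close to one that $\kappa^{K}\ge e^{-\alpha/2}$ and $1-\kappa^2\le\alpha$. Averaging over pairs gives an improvement of at least
$$n^{-C}(1+\Delta_*)^{-4}\Delta^2e^{-\alpha n(1+\Delta_*^2)/2}.$$
This implies (4.2) for large $n$, uniformly in $\theta$. ∎

### C Proof of Theorem 2(1)

We use the notation of B.1 and a prior of the type introduced by Kiefer and Schwartz (1965). A translation-invariant classifier is a function of $2n$ orthonormal contrasts of the $2n+1$ observations. The sum of squares matrix of these contrasts is $T$.

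For $\xi\ne0$, take $\Sigma^{-1}=I+\xi\xi^T$ and $\mu_1=-\mu_2=\Sigma\xi$. The ENDS is then $\mathrm{span}(\xi)$, and $\delta^2=|\xi|^2/(1+|\xi|^2)$. When $X$ belongs to class $k$, the density of the contrasts is a constant times
$$(1+|\xi|^2)^n\exp\{-\tfrac12\mathrm{tr}\,T-\tfrac12\xi^TT\xi\pm\sigma\xi^T\tilde s_k-\tfrac12\sigma^2\delta^2\}.$$
Give $\xi$ the prior density proportional to $(1+|\xi|^2)^{-n}e^{\sigma^2\delta^2/2}$, which is proper because $2n>p$. The marginal density in class $k$ is then a common constant times
$$e^{-\mathrm{tr}\,T/2}(\det T)^{-1/2}e^{\sigma^2|s_k|^2/2}.$$
By (B.1), LDA is the almost everywhere unique Bayes rule based on the contrasts. Any translation-invariant rule that is no worse on this family is also Bayes, and so equals LDA almost everywhere. ∎

To apply this to ENDS-LDA with fixed $1\le u<p$, we check that it differs from LDA with positive probability. Its subspace minimizes $\log\det(\Gamma^TS\Gamma)+\log\det(\Gamma^TS_X^{-1}\Gamma)$, where $S$ and $S_X$ are the within-class and total sample covariance matrices. Let $S$ have distinct eigenvalues and let $\bar X_1-\bar X_2\to0$. The minimizers then approach spans of $u$ eigenvectors of $S$. The LDA direction $S^{-1}(\bar X_1-\bar X_2)$ can be held away from all of these spans. The two rules therefore have different directions on an open set of samples.

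### D Proof of Proposition 1

Let $\psi$ project onto the top $u$ eigenvectors of the within-class sample covariance matrix $S$ and then apply LDA. Apply Theorem 1 to $\Psi=\{\psi\}$, letting $\varepsilon\to0$ and $M\to\infty$ slowly enough, and use LDA for small $n$. It suffices to show that $\psi$, trained on $n-o(n)$ observations per class, approaches the Bayes error. Translate so that $\mu_1=0$.

With probability tending to one, $\Sigma/C\le S\le C\Sigma$. The last $p-u$ eigenvalues of $S$ are then at most $C\|\Omega_0\|$. Every unit vector $x$ in their eigenspace therefore satisfies $|\Gamma^Tx|^2\le C\|\Omega_0\|\|\Omega^{-1}\|\to0$. Hence the top eigenspace has a basis $\Gamma+\Gamma_0B$ with $\|B\|\to0$.

Up to a nonsingular linear map, the reduced predictor is
$$\Omega^{-1/2}\Gamma^TX+\big(\Omega^{-1/2}B^T\Omega_0^{1/2}\big)\,\Omega_0^{-1/2}\Gamma_0^TX .$$
The matrix in parentheses has $u$ rows and norm tending to zero. The vectors $\Omega_0^{-1/2}\Gamma_0^TX$ are standard normal, and their centroids and sample covariance matrix have norms bounded in probability. The second term thus changes the reduced centroids, covariance matrix and test point by $o_P(1)$. The fitted posterior probabilities converge to the true ones, so the excess error tends to zero.

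For the bound on LDA, use affine invariance to take $\Sigma=I$, and let $S=W/\nu$. For a fixed unit vector $x$, the partitioned Wishart identities give
$$x^TS^{-1}x\sim\frac{\nu}{\chi^2_{\nu-p+1}},\qquad \frac{x^TS^{-2}x}{(x^TS^{-1}x)^2}\sim1+\frac{\chi^2_{p-1}}{\chi^2_{\nu-p+2}}.$$
The two quadratic forms therefore converge in probability to $(1-\omega)^{-1}$ and $(1-\omega)^{-3}$.

LDA uses $X$ only through its projection onto $S^{-1}\mathrm{span}(\bar X_1,\dots,\bar X_K)$. The centroids are independent of $S$. By polarization, the projection of each mean difference onto this space has squared length at most $(1-\omega)\Delta^2+o_P(1)$. The total variation bound between the projected classes then limits the accuracy of LDA to $1/K+\sqrt{1-\omega}\,\Delta+o(1)$. ∎
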